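# When does the likelihood interval for information cover?

Claude

*Autonomous unpublished manuscript*

### The order of its cutoff, and its failure at atomic priors

**Abstract.** The information that a sparse categorical feature carries about a binary target is a functional of the prior in a binomial mixture. Hernández (2026) recommends reporting its range over all priors whose log-likelihood is within $c=\chi^2_{1,1-\alpha}/2$ of the maximum. That paper shows that $c\approx L/2$ is always asymptotically safe when levels have at most $L$ rows. It leaves open whether the small cutoff is valid at atomic priors, or uniformly. We answer both questions in the negative and determine the order of the cutoff that is needed. The small cutoff is valid at every prior with infinite support. At every prior with finitely many atoms, all in $(0,1)$, the smallest cutoff valid for all distributions of level sizes has order exactly $\sqrt L$. Over all priors it is at least $L/4-O(\sqrt L)$, already for two atoms and balanced labels, so the conservative cutoff can be improved by at most a factor of two asymptotically. The misses can also be large. For every fixed cutoff there are populations on which the interval lies above the true information by an arbitrarily large multiple of its own length.

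## 1 Introduction

A categorical feature with many rarely seen levels is commonly modelled by giving each level $x$ its own target rate $q_x$, drawn from an unknown prior $\pi$. With $h$ the binary entropy, the information of the feature about the target is

$$I(\pi)=h(\mathbb E_\pi q)-\mathbb E_\pi h(q)$$

(Hernández and Samengo, 2019). If no level has more than $L$ rows, the data identify only $L$ moments of $\pi$. Hernández (2026) therefore recommends the *likelihood interval*

$$\hat C_c=\{I(\tilde\pi):\ \ell(\tilde\pi)\ge\max\ell-c\},$$

where $\ell$ is the log-likelihood and $\tilde\pi$ ranges over all priors on $[0,1]$.

Proposition 9 of that paper gives two asymptotic guarantees. The projection cutoff $c=\chi^2_{L,1-\alpha}/2$ always covers. The profile cutoff $c=\chi^2_{1,1-\alpha}/2$ covers at interior points of the moment space, under a differentiability condition. In the implementation $L$ can be 200, and at level $95\%$ the two cutoffs are then $117$ and $1.92$. The small one is used, and it performs well in the reported simulations, atomic priors included. Three things are left undecided.

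(a) At which priors is the small cutoff valid?

(b) Where it is not, how large must the cutoff be?

(c) When the interval misses, can it miss by much?

**Small levels pin, large levels overfit.** For (a), the differentiability condition is unnecessary (Proposition 1), but the interior condition is essential. A prior with $r$ atoms in $(0,1)$ is the unique minimiser of $I$ among priors with its first $2r-1$ moments. A long tail of small levels measures those moments almost exactly. The single constraint $I(\tilde\pi)=I(\pi)$ then pins the whole prior, and profiling has nothing left to optimise. The unconstrained fit remains free to follow the noise in the large levels, and each such move raises $I$.

For (b), we count these moves. At a fixed atomic prior their number has order $\sqrt L$ (Propositions 2 and 3). At the worst priors there are at least $L-3$ of them, one-sided and nearly orthogonal (Proposition 4). For (c), we choose the weights of the atoms so that $r$ moves raise $I$ by equal amounts. They add up to a bias of order $r$, while the interval has length at most of order $\sqrt r$ (Proposition 5).

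**What is new and what is borrowed.** The local Gaussian approximation is due to Chernoff (1954). The extremal property of atomic priors is a case of the Markov–Krein theorem (Karlin and Studden, 1966). Nearly orthogonal mixture components were used by Hartigan (1985). What is new is that the level sizes can turn a scalar profile statistic into a many-dimensional one, together with the matching orders in $L$ and the constructions that attain them.

**Contributions.** (1) Validity of the $\chi^2_1$ cutoff at every interior moment vector. (2) The order $\sqrt L$ of the required cutoff at every prior with finitely many atoms in $(0,1)$. (3) A linear lower bound over all priors, and failure of uniform validity even among mixtures of two betas. (4) Populations on which the interval misses by many times its length.

**Scope and organisation.** We assume exchangeable target rates, so every failure below occurs in a correctly specified model. Section 2 discusses earlier work and Section 3 fixes notation. Sections 4–6 state the results, and Section 7 lists what remains open. All proofs are in Appendix A.

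## 2 Related work

**Likelihood ratios in mixtures.** Chernoff and Lander (1995) treat one binomial against two, and Lindsay (1995) develops the cone geometry. Azaïs et al. (2009) obtain limit laws against a general mixture, including binomial mixtures with a fixed number of trials. Jiang and Zhang (2019) bound the divergence of the Gaussian statistic in the sample size.

Zhang and Volgushev (2025) show, for Gaussian and Poisson mixtures on a bounded parameter set, that the statistic for a fully specified prior is tight exactly when that prior is finitely supported. For the profile statistic of $I$ the roles are reversed: finite support is the bad case. Their Lemma 2.1 bounds all moment differences from an $r$-atom prior by the first $2r$. We use the same polynomial division, and the constraint on $I$ removes the $2r$-th moment.

**Profile intervals under constraints.** The likelihood interval is an instance of Procedure 3 of Chen et al. (2018), which is justified when the limiting profile statistic is dominated by $\chi^2_1$. Ignatiadis and Wager (2022) study projection intervals for empirical-Bayes estimands.

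The closest negative result is that of Batlle et al. (2023). They disprove the Burrus conjecture that $\chi^2_1$ domination holds for every linear functional in a Gaussian linear model with non-negative parameters. They also show that the failure can grow with the dimension. There the design matrix and the functional are chosen freely. Here both the binomial kernel and the functional are prescribed, and we determine how much failure they permit. Chardon et al. (2026) ask a similar worst-case-over-designs question for the full likelihood ratio in logistic regression.

## 3 Setup

**The model.** The rates $q_x$ are i.i.d. from $\pi$, with $\pi((0,1))>0$. We condition on the level sizes $n_x\le L$ and observe independent counts $k_x\sim\mathrm{Bin}(n_x,q_x)$. There are $F_n$ levels of size $n$, of which $F_{n,k}$ have $k$ ones. Write $\nu(f)=\int f\,d\nu$ and

$$b_{nk}(q)=\tbinom nk q^k(1-q)^{n-k},\qquad P_{nk}=\pi(b_{nk}),\qquad \ell(\tilde\pi)=\sum_{n,k}F_{n,k}\log\tilde\pi(b_{nk}).$$

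The region $\hat{\mathcal L}_c=\{\tilde\pi:\ell(\tilde\pi)\ge\max\ell-c\}$ is convex and weakly compact, so its image $\hat C_c$ is a closed interval.

**Designs.** A *design* is a vector $\omega\in[0,\infty)^L$ with $\omega_L>0$. We fix $\pi$ and $\omega$, and let $F\to\infty$ with $F_n/F\to\omega_n$. This is the regime of Hernández (2026, Proposition 9), except that we do not normalise $\omega$.

Let $N_\lambda$ be Poisson with mean $\lambda$. A design is *two-tier* if

$$\omega_n=A\,P\big(\min(N_\lambda,L)=n\big)+P\big(\min(N_{\lambda'},L)=n\big)\tag{1}$$

for some $A,\lambda,\lambda'>0$. These designs arise when rows are sampled independently from a population with two values of popularity, and large levels are thinned to $L$ rows.

**Definition 1 (Required cutoff).** Let $\underline{\mathrm{cov}}(c;\pi,\omega)$ and $\overline{\mathrm{cov}}(c;\pi,\omega)$ be the lower and upper limits of $P(I(\pi)\in\hat C_c)$ as $F\to\infty$. For $\alpha\in(0,1)$, put

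$$c_\alpha(L,\pi)=\inf\{c:\ \underline{\mathrm{cov}}(c;\pi,\omega)\ge1-\alpha\text{ for all }\omega\},\qquad c_\alpha(L)=\sup_\pi c_\alpha(L,\pi).$$

In this notation, Proposition 9(ii) of Hernández (2026) gives $c_\alpha(L)\le\chi^2_{L,1-\alpha}/2$.

**Local geometry.** Let $\mathcal P_L$ be the polynomials of degree at most $L$, and let $E$ be the space of linear functionals on $\mathcal P_L$. Signed measures define elements of $E$, as do $\delta'_\theta:f\mapsto f'(\theta)$ and $\delta''_\theta:f\mapsto f''(\theta)$. The Fisher inner product is

$$\langle u,u'\rangle_\omega=\sum_n\omega_n\langle u,u'\rangle_n,\qquad \langle u,u'\rangle_n=\sum_k\frac{u(b_{nk})\,u'(b_{nk})}{P_{nk}}.$$

We omit the subscript $\omega$ when it is clear. Let $Z$ be standard Gaussian in $E$. For a convex cone $K$, put

$$W_\omega(K)=\sup\{\langle Z,e\rangle:\ e\in K,\ \|e\|\le1\}.$$

Let $T$ be the closed convex cone generated by all differences $\tilde\pi-\pi$, and let $\hat u$ be the projection of $Z$ on $T$. Then

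$$\|\hat u\|=W(T)\le\|Z\|,\qquad \langle\hat u,e\rangle\ge\langle Z,e\rangle\quad(e\in T).\tag{2}$$

Since $W(K)$ is a 1-Lipschitz function of $Z$, Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives

$$P\big(\pm(W(K)-\mathbb EW(K))\ge y\big)\le e^{-y^2/2}\qquad(y\ge0).\tag{3}$$

**Lemma 1 (Local form of the region).** There are random $\hat u_F\in T$, converging in law to $\hat u$, such that $2(\max\ell-\ell(\pi))=\|\hat u_F\|^2+o_p(1)$ and

$$\sup_{\tilde\pi\in\hat{\mathcal L}_c}\big\|\sqrt F(\tilde\pi-\pi)-\hat u_F\big\|\le\sqrt{2c}+o_p(1).$$

## 4 Interior priors

Let $m$ be the vector of the first $L$ moments of $\pi$. The *identified set* $[I_{\rm lo}(m),I_{\rm hi}(m)]$ is the range of $I$ over priors with these moments. For $m$ interior to the moment space and $c=\chi^2_{1,1-\alpha}/2$, Hernández (2026, Proposition 9(iv)) proves the following.

- If $I(\pi)$ is strictly inside the identified set, the coverage tends to $1$.
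- If $I(\pi)$ is an end of a non-degenerate identified set, and that end is differentiable at $m$ with non-zero gradient, the coverage tends to $1-\alpha/2$.

Under-coverage at a kink of an end is left as a possibility. It cannot occur.

**Proposition 1 (There are no kinks).** Let $L\ge2$ and let $m$ be interior. Then $I_{\rm lo}(m)<I_{\rm hi}(m)$, and both ends are differentiable at $m$ with non-zero gradient. Hence, for every design, the $\chi^2_1$ cutoff has limiting coverage $1$ or $1-\alpha/2$. If $\pi$ has infinite support, then $m$ is interior and the limit is $1$.

The differentiability argument is the one that gives uniqueness of best one-sided polynomial approximations (Bojanic and DeVore, 1966).

## 5 Atomic priors

From now on an *atomic prior* is $\pi=\sum_{i=1}^rw_i\delta_{\theta_i}$, with $w_i>0$ and $0<\theta_1<\dots<\theta_r<1$. The junk and three-atom priors in the coverage study of Hernández (2026) are of this form.

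### 5.1 Pinning

Put $\Omega(q)=\prod_i(q-\theta_i)$. Let $Hf\in\mathcal P_{2r-1}$ be the Hermite interpolant that matches $f$ and $f'$ at the atoms. Define $R_q\in E$ by

$$R_q(f)=f(q)-(Hf)(q).$$

The perturbation $R_q$ adds mass at $q$ and adjusts the atoms so that the first $2r-1$ moments do not change. Let $K$ be the convex cone generated by $\{R_q:q\in[0,1]\}$.

**Lemma 2 (Atomic priors minimise information).** We have $K\subset T$, and $Hh-h=\Omega^2g$ with $g$ continuous and strictly positive on $[0,1]$. If $\mu$ and $\tilde\mu$ are the means of $\pi$ and $\tilde\pi$, then

$$I(\tilde\pi)-I(\pi)=h(\tilde\mu)-h(\mu)-(\tilde\pi-\pi)(Hh)+\tilde\pi(\Omega^2g).\tag{4}$$

Let $L\ge2r$, and let $\gamma$ be a design supported on $\{2r,\dots,L\}$. A sequence of designs *pins with limit* $\gamma$ if $\omega_{2r-1}\to\infty$ and $\omega_n\to\gamma_n$ for every $n\ge2r$. For example, take $A=\lambda^{1/2-2r}$ and $\lambda'=1/\lambda$ in (1). As $\lambda\to0$, these two-tier designs pin, and their limit is the unit mass at $L$.

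**Lemma 3 (Pinning).** Along a sequence of designs that pins with limit $\gamma$,

$$\limsup_\omega\ \overline{\mathrm{cov}}(c;\pi,\omega)\le P\big(W_\gamma(K)\le\sqrt{2c}\big).$$

The proof bounds the larger probability $P(\min\hat C_c\le I(\pi))$. The failures that it produces therefore overstate the information.

### 5.2 The cutoff at a fixed prior

**Proposition 2 (Failure at every atomic prior).** For every atomic $\pi$ there is $a>0$ such that, for all large $L$, some two-tier design satisfies

$$\overline{\mathrm{cov}}(a\sqrt L;\pi,\omega)\le e^{-a\sqrt L}.$$

No distribution of level sizes, however irregular, requires a cutoff of larger order.

**Proposition 3 (A bound for all designs).** For every atomic $\pi$ there is $C_\pi$ such that $\mathbb E\|\hat u\|\le C_\pi L^{1/4}$ for all $L$ and all designs. Consequently

$$c_\alpha(L,\pi)\le\tfrac12\big(C_\pi L^{1/4}+\sqrt{2\log(1/\alpha)}\big)^2.$$

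**Corollary 1 (Exact order).** For every atomic $\pi$ and every $\alpha\in(0,1)$, we have $c_\alpha(L,\pi)\asymp\sqrt L$ as $L\to\infty$.

### 5.3 No fixed cutoff does much better than projection

The prior is unknown, so a cutoff fixed in advance has to serve all priors. Let $S_J=\sum_{j=1}^J(\xi_j)_+^2$, with $\xi_j$ independent standard normal variables.

**Proposition 4 (Linear lower bound).** Let $L\ge4$ and $c\ge0$.

(i) Over the priors $\frac12(\delta_\tau+\delta_{1-\tau})$, $0<\tau<\frac12$, and all designs,
$$\inf\overline{\mathrm{cov}}(c;\pi,\omega)\le P(S_{L-3}\le2c).$$

(ii) Let $r=\lceil(L+1)/4\rceil$. Over atomic priors with $r$ atoms and two-tier designs,
$$\inf\overline{\mathrm{cov}}(c;\pi,\omega)\le P(S_{L-2r+1}\le2c).$$

For the nominal $95\%$ interval, the bound in (i) is below $0.939$ at $L=5$, below $0.15$ at $L=20$, and below $10^{-27}$ at $L=200$.

**Corollary 2 (At most a factor of two).** For fixed $\alpha$,

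$$\frac L4-O(\sqrt L)\ \le\ c_\alpha(L)\ \le\ \frac L2+O(\sqrt L).$$

Validity on two-tier designs alone already requires $c\ge L/8-O(\sqrt L)$.

Assuming that the prior has a density does not restore uniform validity.

**Corollary 3 (No uniformity over smooth priors).** Let $L\ge4$, $c=\chi^2_{1,1-\alpha}/2$ and $\epsilon>0$. Let $\mathcal B$ be the class of equal mixtures of two beta laws. The coverage tends to $1$ at each member of $\mathcal B$. Yet for some design,

$$\limsup_{F\to\infty}\ \inf_{\pi\in\mathcal B}P_\pi\big(I(\pi)\in\hat C_c\big)\le P(S_{L-3}\le2c)+\epsilon.$$

## 6 The size of the miss

Low coverage would matter little if the interval always stopped just short of the truth. Write $|\hat C_c|$ for its length.

**Proposition 5 (Missing by many lengths).** Let $c>0$, and take any $r\ge200c$ distinct points of $(0,1)$. There is a prior $\pi$ with these atoms such that, for every large $L$, some two-tier design satisfies

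$$\liminf_{F\to\infty}P\Big(\min\hat C_c-I(\pi)>\tfrac1{25}\sqrt{r/c}\;|\hat C_c|\Big)\ge1-e^{-r/100}.$$

So no fixed cutoff can be repaired by stretching the interval by a fixed factor. The information of every nonparametric maximum likelihood estimate (NPMLE) lies in $\hat C_c$, so the NPMLE plug-in estimate has the same upward error.

*Remark 1 (Other functionals).* The proofs of Propositions 2, 4 and 5 use the form of $I$ only through (4). They apply equally to $\mathbb E_\pi\phi(q)$ whenever $(\phi-H\phi)/\Omega^2$ is continuous and positive on $[0,1]$. An example is $\phi(q)=(1-q)^M$ with integer $M\ge2r$, which gives the probability that $M$ rows of a new level are all zeros.

## 7 Discussion

**Where the guarantees stop.** Of the two restrictions on the $\chi^2_1$ cutoff, differentiability can be dropped and the interior condition cannot. The projection cutoff has the right order in $L$, although the estimand is a scalar.

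**What drives the failure.** The examples combine an abundant tail of small levels with a head of large ones. A coverage study of the interval should therefore vary the balance between head and tail, as well as the prior and the mean level size.

**Limitations.**

- *The constant.* We have not closed the gap between $L/4$ and $L/2$.
- *Sample size.* Our designs are very unbalanced, and $F\to\infty$ is taken first. We make no claim about the sample size at which the failure becomes visible. The results do not contradict the simulations of Hernández (2026).
- *Endpoint atoms.* Corollary 1 does not treat finitely supported priors with an atom at $0$ or $1$.
- *Adaptive cutoffs.* The lower bounds concern cutoffs that depend only on $L$ and $\alpha$. They do not exclude a cutoff calibrated from the data.

## References

Azaïs, J.-M., Gassiat, É. and Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM: Probability and Statistics* 13, 301–327.

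Batlle, P., Patil, P., Stanley, M., Owhadi, H. and Kuusela, M. (2023). Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: resolving the Burrus conjecture. arXiv:2310.02461.

Bojanic, R. and DeVore, R. (1966). On polynomials of best one sided approximation. *L'Enseignement Mathématique* 12, 139–164.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, X., Christensen, T. M. and Tamer, E. (2018). Monte Carlo confidence sets for identified sets. *Econometrica* 86, 1965–2018.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics* 25, 573–578.

Chernoff, H. and Lander, E. (1995). Asymptotic distribution of the likelihood ratio test that a mixture of two binomials is a single binomial. *Journal of Statistical Planning and Inference* 43, 19–40.

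Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, vol. 2, 807–810.

Hernández, D. G. (2026). When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. arXiv:2611.37578.

Hernández, D. G. and Samengo, I. (2019). Estimating the mutual information between two discrete, asymmetric variables with limited samples. *Entropy* 21, 623.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association* 117, 1149–1166.

Jiang, W. and Zhang, C.-H. (2019). Rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures. *Bernoulli* 25, 3400–3420.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

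Lindsay, B. G. (1995). *Mixture Models: Theory, Geometry and Applications*. Institute of Mathematical Statistics.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.

## A Proofs

### A.1 Section 3

**Proof of Lemma 1.** Let $E_0=\{u\in E:u(1)=0\}$, which contains $T$. All $P_{nk}$ are positive. Taylor expansion and the multinomial central limit theorem give

$$2\{\ell(\pi+u/\sqrt F)-\ell(\pi)\}=\|Z_F\|^2-\|Z_F-u\|^2+o_p(1)$$

uniformly on bounded subsets of $E_0$, where $Z_F$ converges to a standard Gaussian vector of $E_0$. The left side is concave and vanishes at $0$. So the set where it is at least $-2c$ has radius $O_p(1)$.

The convex sets $\{\sqrt F(\tilde\pi-\pi)\}$ increase with $F$, and their union is dense in $T$. They therefore converge to $T$ in Hausdorff distance on every ball around $0$. Let $\hat u_F$ be the projection of $Z_F$ on $T$. It converges in law to $\hat u$, and maximising the expansion gives the first claim.

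For $u=\sqrt F(\tilde\pi-\pi)$ with $\tilde\pi\in\hat{\mathcal L}_c$, the projection inequality gives

$$\|u-\hat u_F\|^2\le\|Z_F-u\|^2-\|Z_F-\hat u_F\|^2\le2c+o_p(1).\qquad\blacksquare$$

### A.2 Section 4

**Proof of Proposition 1.** By the supporting hyperplane theorem, $m$ is interior if and only if every non-zero polynomial in $\mathcal P_L$ that is non-negative on $[0,1]$ has positive mean under $m$.

Suppose a prior with moments $m$ is supported on $j$ points of $(0,1)$ and $j'$ endpoints. Then

$$2j+j'>L.\tag{5}$$

Indeed, multiply the squared linear factors at the inner points by $q$, $1-q$ or both, according to the endpoints present. The product is non-negative, has degree $2j+j'$, and has mean zero.

Let $V(m')$ be the minimum of $\tilde\pi(h)$ over priors with moments $m'$. This function is convex. Let $\nu$ attain the minimum at $m$. A subgradient at $m$ defines a polynomial $f\in\mathcal P_L$ with $f\le h$ and $\nu(f)=\nu(h)$. Thus $f=h$ on the support of $\nu$, and $f'=h'$ at its inner points.

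Two different subgradients would give a non-zero element of $\mathcal P_L$ that vanishes on this support, doubly at inner points. That contradicts (5). So the subgradient is unique and $V$ is differentiable at $m$ (Rockafellar, 1970, Theorem 25.1). The same argument applies to the maximum of $\tilde\pi(h)$. Hence both ends are differentiable. Call the two polynomials $f_-\le h\le f_+$.

An end can have zero gradient only if its polynomial is affine. By strict concavity, an affine minorant touches $h$ only at endpoints, and an affine majorant touches it at one point at most. In either case $2j+j'\le2$, which contradicts (5).

Since $h$ is not a polynomial, $f_+-f_-$ is non-zero. Therefore $I_{\rm hi}-I_{\rm lo}=\pi(f_+-f_-)>0$.

If $\pi$ has infinite support, the criterion in the first paragraph shows that $m$ is interior. Moreover,

$$h^{(2j)}(q)=-(2j-2)!\,\{q^{1-2j}+(1-q)^{1-2j}\}<0\qquad(j\ge1).\tag{6}$$

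By Rolle's theorem, $h-f_\pm$ has finitely many zeros. So $\pi(f_-)<\pi(h)<\pi(f_+)$, and $I(\pi)$ is strictly inside the identified set. The coverage statements follow from the result quoted in Section 4. $\blacksquare$

### A.3 Section 5

We first record some formulas. Put $v_i=\theta_i(1-\theta_i)$ and $t_i(q)=(q-\theta_i)/\sqrt{v_i}$. The binomial theorem gives

$$\sum_k\frac{b_{nk}(q)\,b_{nk}(q')}{b_{nk}(\theta_i)}=\big(1+t_i(q)t_i(q')\big)^n.\tag{7}$$

Applying $u$ in each variable,

$$\|u\|_{n,i}^2:=\sum_k\frac{u(b_{nk})^2}{b_{nk}(\theta_i)}=\sum_j\binom nj u(t_i^j)^2.\tag{8}$$

By Cauchy–Schwarz in each cell, all $y_1,\dots,y_r\in E$ satisfy

$$\Big\|\sum_iy_i\Big\|_n^2\le\sum_iw_i^{-1}\|y_i\|_{n,i}^2.\tag{9}$$

Finally, let $e_1,\dots,e_J\in K$ be unit vectors whose Gram matrix has operator norm at most $\Lambda$. Testing in the direction $\sum_j\langle Z,e_j\rangle_+e_j$ gives

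$$W(K)^2\ge\Lambda^{-1}\sum_j\langle Z,e_j\rangle_+^2.\tag{10}$$

**Proof of Lemma 2.** The cone $T$ contains $\delta_q-\pi$. It contains $\pm(\delta_{\theta_i}-\pi)$, by changing the weights, and $\pm\delta'_{\theta_i}$, by moving an atom. Since $R_q(1)=0$, the functional $R_q$ is $\delta_q-\pi$ plus a linear combination of these two-sided directions. So $R_q\in T$.

The Hermite remainder formula gives $g(q)=-h^{(2r)}(\zeta)/(2r)!$ for some $\zeta\in(0,1)$. It holds also at $q=0,1$, since Rolle's theorem needs only continuity at the ends. By (6), $g$ is bounded below by a positive constant. It extends continuously to the atoms by Taylor's theorem. Equation (4) follows from $h=Hh-\Omega^2g$ and $\pi(\Omega^2g)=0$. $\blacksquare$

**Proof of Lemma 3.** Constants here may depend on $\pi$, $L$ and $\gamma$. Put

$$|u|=\max_{j\le L}|u(q^j)|,\qquad |u|_{\rm low}=\max_{j<2r}|u(q^j)|.$$

The polynomials $b_{2r-1,k}$ span $\mathcal P_{2r-1}$, so

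$$|u|_{\rm low}\le C\omega_{2r-1}^{-1/2}\|u\|_\omega.\tag{11}$$

Suppose that $I(\tilde\pi)\le I(\pi)$, and put $u=\sqrt F(\tilde\pi-\pi)$. Since $\mu\in(0,1)$, we have $|h(\tilde\mu)-h(\mu)|\le C|\tilde\mu-\mu|$. Equation (4) then gives

$$\sqrt F\,\tilde\pi(\Omega^2)\le C|u|_{\rm low}.$$

Each monomial is an element of $\mathcal P_{2r-1}$ plus $\Omega^2$ times a polynomial. Hence $|u|\le C|u|_{\rm low}$.

Let $e\in K$ with $\|e\|_\omega\le1$. It vanishes on $\mathcal P_{2r-1}$, so only sizes $n\ge2r$ contribute to $\langle u,e\rangle_\omega$. Their weights stay bounded. Therefore

$$|\langle u,e\rangle_\omega|\le C|u|\le\epsilon\|u\|_\omega,\qquad \epsilon=C'\omega_{2r-1}^{-1/2}.$$

If also $\tilde\pi\in\hat{\mathcal L}_c$, then Lemma 1 gives, uniformly in $e$,

$$\langle\hat u_F,e\rangle\le(1+\epsilon)\sqrt{2c}+\epsilon\|\hat u_F\|+o_p(1).$$

By the portmanteau theorem and (2),

$$\limsup_FP\big(\min\hat C_c\le I(\pi)\big)\le P\big(W_\omega(K)\le(1+\epsilon)\sqrt{2c}+\epsilon\|Z\|\big).$$

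Along the sequence of designs, $\epsilon\to0$ and $\|Z\|^2\sim\chi^2_{L+1}$. On the span of $K$, the inner product converges to the positive definite form $\langle\cdot,\cdot\rangle_\gamma$. So $W_\omega(K)$ converges in law to $W_\gamma(K)$, and a second use of the portmanteau theorem finishes the proof. $\blacksquare$

**Proof of Proposition 2.** Take $\gamma$ to be the unit mass at $L$. Fix a closed interval $Q\subset(\theta_r,1)$ of positive length, and write $t=t_r(q)$ for $q\in Q$.

For $k\ge L\theta_r$, the function $b_{Lk}$ increases on $[0,\theta_r]$, so $P_{Lk}\le b_{Lk}(\theta_r)$. Also,

$$\frac{b_{Lk}(q)^2}{b_{Lk}(\theta_r)}=(1+t^2)^L\,b_{Lk}(q^*),\qquad \operatorname{logit}q^*=2\operatorname{logit}q-\operatorname{logit}\theta_r,$$

and $q^*>q$. Summing over $k\ge L\theta_r$ gives $\|\delta_q\|_L^2\ge\frac12(1+t^2)^L$ for large $L$, uniformly on $Q$.

Put $\varphi=\arctan t$. By (7) and $P_{Lk}\ge w_rb_{Lk}(\theta_r)$,

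$$0\le\frac{\langle\delta_q,\delta_{q'}\rangle_L}{\|\delta_q\|_L\|\delta_{q'}\|_L}\le\frac2{w_r}\cos^L(\varphi-\varphi')\le\frac2{w_r}e^{-L(\varphi-\varphi')^2/2}.$$

Choose $J\asymp\sqrt L$ points $q_j\in Q$ whose angles are spaced $L^{-1/2}$ apart. The Gram matrix of the normalised $\delta_{q_j}$ has row sums at most $2w_r^{-1}\sum_{j\in\mathbb Z}e^{-j^2/2}<5.1/w_r$.

By (8) and (9), $\|R_q-\delta_q\|_L=O(\sqrt L)$, whereas $\|\delta_q\|_L$ grows exponentially. So for large $L$, the Gram matrix of $e_j=R_{q_j}/\|R_{q_j}\|_L$ has norm at most $6/w_r$. From (10), Cauchy–Schwarz and $\mathbb E(\xi_1)_+>1/3$,

$$\mathbb EW_\gamma(K)\ge\sqrt{\frac{w_r}{6J}}\cdot\frac J3.$$

Choose $a>0$ so that $(\mathbb EW_\gamma(K))^2\ge16a\sqrt L$ for large $L$. With $c=a\sqrt L$ we have $\sqrt{2c}\le\frac12\mathbb EW_\gamma(K)$. Then (3) gives

$$P\big(W_\gamma(K)\le\sqrt{2c}\big)\le e^{-2a\sqrt L}.$$

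Apply Lemma 3 to the two-tier designs of Section 5.1, with $\lambda$ small. $\blacksquare$

Proposition 3 needs two more lemmas. Until the end of its proof, constants depend only on $\pi$.

**Lemma 4 (Cones over acute curves).** Suppose a set of unit vectors has non-negative pairwise inner products and is a union of $J$ continuously differentiable arcs of length at most $1$. Then the closed convex cone $K'$ that it generates satisfies $\mathbb EW(K')\le\sqrt{8J}$.

*Proof.* Let $y$ be a finite non-negative combination of these vectors, with total coefficient $A_j$ on arc $j$. Two vectors on the same arc have inner product at least $\frac12$. Hence $\|y\|^2\ge\frac12\sum_jA_j^2$.

Let $M_j$ be the supremum of $|\langle Z,\cdot\rangle|$ on arc $j$. Then

$$\langle Z,y\rangle\le\sum_jA_jM_j\le\|y\|\Big(2\sum_jM_j^2\Big)^{1/2}.$$

If $e(s)$ parametrises the arc, then $M_j\le|\langle Z,e(s_0)\rangle|+\int|\langle Z,e'(s)\rangle|\,ds$. Minkowski's inequality gives $\mathbb EM_j^2\le4$. $\blacksquare$

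The cone $T$ is not acute, because its elements can be negative at the atoms. The next lemma isolates these cancellations.

**Lemma 5 (Splitting).** There are $\rho>0$ and $n_0\ge2$ with the following property. The intervals $U_i=[\theta_i-\rho,\theta_i+\rho]$ are disjoint, and $|t_i|\le1$ on $U_i$. Let $u$ be a finite signed measure that is non-negative off the atoms. Let $u_i$ be its restriction to $U_i$, and put $u_0=u-\sum_{i\ge1}u_i$. Then for $n\ge n_0$,

$$\|u\|_n^2\ge\frac12\Big(\|u_0\|_n^2+\sum_{i=1}^rw_i^{-1}\|u_i\|_{n,i}^2\Big).$$

*Proof.* Take $\rho\le\rho_0$, where the intervals of radius $\rho_0$ are disjoint, lie in $(0,1)$, and have $|t_i|\le1$. The constants $C$ below do not depend on $\rho$.

Put $N_0=\|u_0\|_n$ and $N_i=\|u_i\|_{n,i}$. By (8), each of $|u_i(1)|$, $|u_i(t_i)|$ and $u_i(t_i^2)$ is at most $N_i$. The measure $t_i^2u_i$ is non-negative.

On $U_i$, the first two derivatives of $\log b_{nk}$ are bounded by $Cn$. A first-order Taylor expansion of $b_{nk}$ at $\theta_i$, with its remainder, gives

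$$|u_i(b_{nk})|\le Cn^2e^{Cn\rho}N_i\,b_{nk}(\theta_i).\tag{12}$$

The inequality $y\ge1+\log y$ gives

$$\frac{b_{nk}(q)}{b_{nk}(\theta_i)}\ge1+(\log b_{nk})'(\theta_i)(q-\theta_i)-Cn(q-\theta_i)^2.$$

Equality holds at $\theta_i$, so we may integrate against $u_i$. This yields

$$u_i(b_{nk})\ge-CnN_i\,b_{nk}(\theta_i).\tag{13}$$

*Different atoms.* For $i\ne j$ in $\{1,\dots,r\}$, and some $\kappa>0$,

$$\sum_k\frac{b_{nk}(\theta_i)b_{nk}(\theta_j)}{P_{nk}}\le C\sum_k\sqrt{b_{nk}(\theta_i)b_{nk}(\theta_j)}\le Ce^{-\kappa n}.$$

Fix $\rho$ so small that $2C\rho<\kappa$, with $C$ from (12). Then $|\langle u_i,u_j\rangle_n|\le o(1)N_iN_j$ as $n\to\infty$, uniformly in $u$. In the same way,

$$\frac{N_i^2}{w_i}-\|u_i\|_n^2=\sum_ku_i(b_{nk})^2\,\frac{\sum_{j\ne i}w_jb_{nk}(\theta_j)}{w_ib_{nk}(\theta_i)P_{nk}}\le o(1)N_i^2.$$

*The remainder.* Since $u_0\ge0$, (13) gives $\langle u_0,u_i\rangle_n\ge-CnN_i\,u_0(1)$. Let

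$$D=\{k:\ |k/n-\theta_i|>\rho/2\text{ for all }i\}.$$

By Hoeffding's inequality, $\sum_{k\in D}P_{nk}\le2e^{-n\rho^2/2}$. Also, for large $n$, $\sum_{k\in D}b_{nk}(q)\ge\frac12$ for every $q$ outside $\bigcup_iU_i$. Cauchy–Schwarz gives

$$\tfrac12u_0(1)\le\sum_{k\in D}u_0(b_{nk})\le\sqrt2\,e^{-n\rho^2/4}N_0.$$

Hence $\langle u_0,u_i\rangle_n\ge-o(1)N_0N_i$. Expanding $\|u\|_n^2$ proves the lemma. $\blacksquare$

**Proof of Proposition 3.** If $L<n_0$, use $\mathbb E\|Z\|\le\sqrt{n_0}$. Otherwise, write the process $\langle Z,u\rangle_\omega$ as a sum of two independent Gaussian processes, one for the sizes below $n_0$ and one for the rest. The first has rank at most $n_0$ and contributes at most $\sqrt{n_0}$ to $\mathbb EW(T)$. We may therefore assume that $\omega_n=0$ for $n<n_0$.

*Step 1: reduction to two acute cones.* Put $a_j^2=\sum_n\omega_n\binom nj$. It suffices to take the supremum in $W(T)$ over positive multiples $u$ of measures $\tilde\pi-\pi$, with $\|u\|_\omega\le1$. By Lemma 5 and (8),

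$$\|u_0\|_\omega^2\le2,\qquad w_i^{-1}\sum_ja_j^2\,u_i(t_i^j)^2\le2.$$

Let $K_0\subset E$ be the closed convex cone generated by the $\delta_q$. Then $\langle Z,u_0\rangle\le\sqrt2\,W(K_0)$.

For the term $\langle Z,u_i\rangle$ we use the Sudakov–Fernique inequality: increasing the variances of the increments of a centred Gaussian process cannot decrease its expected supremum (Vershynin, 2018, Theorem 7.2.11). By (9), we may replace this term by

$$w_i^{-1/2}\sum_j\xi_ja_j\,u_i(t_i^j).$$

The indices $j=0,1$ contribute at most $2$ to the expected supremum. The remaining coefficient vector has norm at most $\sqrt2$. It lies in the closed convex cone $K_1\subset\mathbb R^{L-1}$ generated by $(a_jt^j)_{j=2}^L$, $0<|t|\le1$. Thus

$$\mathbb EW(T)\le\sqrt2\,\mathbb EW(K_0)+r\big(2+\sqrt2\,\mathbb EW(K_1)\big).$$

The generators of $K_0$ have non-negative inner products. So do those of $K_1$, because Bernoulli's inequality gives

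$$\sum_{j\ge2}a_j^2(tt')^j=\sum_n\omega_n\{(1+tt')^n-1-ntt'\}\ge0.$$

By Lemma 4, it remains to show that the normalised generating curves have length $O(\sqrt L)$.

*Step 2: lengths.* Consider a curve, with parameter $s$, whose non-zero coordinates have logarithmic derivatives $\psi$. Let $\mathbb E_s$ average over the coordinates with weights proportional to their squares. The normalised curve has squared speed $\mathrm{Var}_s\psi$, and

$$\frac d{ds}\mathbb E_s\psi=2\,\mathrm{Var}_s\psi+\mathbb E_s\psi'.\tag{14}$$

It suffices to prove

$$\int_{-\infty}^s\mathrm{Var}_{s'}\psi\,ds'\le CLe^s\qquad(s\le0).\tag{15}$$

Indeed, Cauchy–Schwarz on unit intervals then bounds the length over $s\le0$ by $\sum_{j\ge0}(CLe^{-j})^{1/2}=O(\sqrt L)$.

For $K_1$, put $t=\pm e^s$, so that $\psi=j$. Since $(j+1)a_{j+1}^2\le La_j^2$, we have $0\le\mathbb E_s(j-2)\le Le^{2s}$. Integrating (14) gives (15).

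For $K_0$, put $s=\operatorname{logit}q$. The squared coordinates are $\beta_{nk}=\omega_nb_{nk}(q)^2/P_{nk}$, with $\psi=k-nq$ and $\psi'=-nq(1-q)$. We have

$$P_{n,k+1}\ge\theta_1\frac{n-k}{k+1}P_{nk},\qquad\text{hence}\qquad (k+1)\beta_{n,k+1}\le\frac{Le^{2s}}{\theta_1}\beta_{nk}.$$

Summing gives $\mathbb E_sk\le Le^{2s}/\theta_1$. In particular, $\mathbb E_s\psi\to0$ as $s\to-\infty$. Integrating (14),

$$2\int_{-\infty}^s\mathrm{Var}_{s'}\psi\,ds'\le\mathbb E_sk+Lq\le\frac{2Le^s}{\theta_1}\qquad(s\le0).$$

The range $s\ge0$ is handled by exchanging $q$ and $1-q$. This proves $\mathbb E\|\hat u\|\le C_\pi L^{1/4}$.

*Step 3: coverage.* The interval covers whenever $\pi\in\hat{\mathcal L}_c$. By Lemma 1, $\underline{\mathrm{cov}}\ge P(\|\hat u\|<\sqrt{2c})$. Now apply (3). $\blacksquare$

**Proof of Proposition 4.** In each part we construct priors and limiting designs $\gamma$, indexed by $\varepsilon\to0$, for which $K$ contains $J$ unit vectors whose Gram matrix tends to the identity. By (10),

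$$\limsup_{\varepsilon\to0}P\big(W_\gamma(K)\le\sqrt{2c}\big)\le P(S_J\le2c).$$

The claim then follows by fixing a small $\varepsilon$ and applying Lemma 3. Implied constants depend only on $L$. We use the isometric coordinates $\sqrt{\gamma_n}\,u(b_{nk})/\sqrt{P_{nk}}$, indexed by the cells $(n,k)$.

(i) Put $M=\lfloor L/2\rfloor$ and $\sqrt\tau=\varepsilon^{2M+1}$. For $2\le j\le M$, put

$$n_j=\min(2j+1,L),\qquad \gamma_{n_j}=\varepsilon^{2j^2},\qquad q_j=\sqrt\tau\,\varepsilon^{-2j}.$$

All other $\gamma_n$ are zero. Note that $n_M=L$. Let $q$ be one of the $q_j$ and put $t=q/\sqrt\tau$, so that $q\to0$ and $t\to\infty$. With $\kappa=\min(k,n-k)$, we have $P_{nk}\asymp\tau^\kappa$.

If $\kappa\le1$, the remainder formula gives $|R_q(b_{nk})|\le C\Omega(q)^2\le Cq^2$. So $R_q(b_{nk})/\sqrt{P_{nk}}=O(qt)$.

If $\kappa\ge2$, then $b_{nk}$ and $b'_{nk}$ are $O(\tau^{\kappa-1})$ at both atoms. The Hermite basis stays bounded as $\tau\to0$. Hence

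$$\frac{(Hb_{nk})(q)}{\sqrt{P_{nk}}}=O(1),\qquad \frac{b_{nk}(q)}{\sqrt{P_{nk}}}\asymp t^\kappa q^{k-\kappa}.$$

In row $n_j$, therefore, $R_q(b_{nk})/\sqrt{P_{nk}}$ is positive and of order $t^j$ at $k=j$, and is $o(t^j)$ at every other $k$. For $q=q_i$, the coordinate of the cell $(n_j,j)$ has order

$$\varepsilon^{j^2-2ij}=\varepsilon^{(j-i)^2-i^2},$$

which is dominant at $j=i$.

So the normalised $R_{q_i}$ tends to the basis vector of the cell $(n_i,i)$. By symmetry, the normalised $R_{1-q_i}$ tends to that of $(n_i,n_i-i)$. These cells are distinct, except that the two coincide when $L$ is even and $i=M$. For either parity there are $J=L-3$ of them.

(ii) Let $\gamma$ be the unit mass at $L$, which is a limit of pinning two-tier designs. Put $k_i=2r+2(i-1)$ for $1\le i\le r$. The pairs $\{k_i,k_i+1\}$ cover $\{2r,\dots,L\}$, because $L\le4r-1$. With $\sqrt\tau=\varepsilon^{16r}$ and $D$ a normalising constant, take

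$$\theta_i=\tau\varepsilon^{-2(2k_i+1)},\qquad w_i=D^{-1}\varepsilon^{2k_i(k_i+1)},\qquad q_j=\sqrt\tau\,\varepsilon^{-2j}\quad(2r\le j\le L).$$

Then $q_j\to0$ and $\theta_r/q_j\to0$. Moreover,

$$w_i\theta_i^k=D^{-1}\tau^k\varepsilon^{-2k^2}\,\varepsilon^{2(k-k_i)(k-k_i-1)}.$$

The last exponent is non-negative, and vanishes exactly when $k\in\{k_i,k_i+1\}$. So the moments of $\pi$ satisfy

$$m_k\sim D^{-1}\tau^k\varepsilon^{-2k^2}\qquad(2r\le k\le L).$$

Since all atoms tend to zero, $P_{Lk}\sim\binom Lkm_k$ for every $k$.

For a monomial $z^k$, we have $R_q(z^k)=0$ if $k<2r$. If $k\ge2r$, the divided-difference form of the remainder shows that $R_q(z^k)$ is $\Omega(q)^2$ times the complete homogeneous symmetric polynomial of degree $k-2r$ in $\theta_1,\theta_1,\dots,\theta_r,\theta_r,q$. At $q=q_j$ this is asymptotic to $q^k$. Therefore

$$R_q(b_{Lk})\sim\tbinom Lkq^k\quad(k\ge2r),\qquad R_q(b_{Lk})=O(q^{2r})\quad(k<2r).$$

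For $k<2r$ we have $m_k\ge m_{2r}/\theta_r$, so these coordinates are negligible beside coordinate $2r$. For $k\ge2r$, coordinate $k$ of $R_{q_j}$ has order $\sqrt D\,\varepsilon^{(k-j)^2-j^2}$. Thus the normalised $R_{q_j}$ tends to the basis vector of $(L,j)$, and $J=L-2r+1$. $\blacksquare$

The numerical bounds after Proposition 4 follow from

$$P(S_J\le y)=2^{-J}\sum_j\tbinom JjP(\chi_j^2\le y)\qquad\text{and}\qquad P(S_J\le y)\le e^{4y}\,\mathbb Ee^{-4S_J}=e^{4y}(2/3)^J.$$

**Proof of Corollaries 1–3.** Coverage increases with $c$, so Corollary 1 follows from Propositions 2 and 3.

By Proposition 4(i), $2c_\alpha(L)$ is at least the $(1-\alpha)$-quantile of $S_{L-3}$. By the central limit theorem, this quantile of $S_J$ is $J/2+O(\sqrt J)$. In Proposition 4(ii) we have $J\ge L/2-1$. Together with the upper bound quoted in Section 3, this proves Corollary 2.

The pointwise claim of Corollary 3 is Proposition 1. For the uniform claim, take a two-atom prior $\pi$ and a design that come within $\epsilon$ of the bound in Proposition 4(i). Take $\pi_j\in\mathcal B$ converging weakly to $\pi$.

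For fixed $F$ there are finitely many tables $(F_{n,k})$. Their probabilities under $\pi_j$ converge to those under $\pi$, and $I(\pi_j)\to I(\pi)$. Each table gives a closed interval. Hence

$$\limsup_jP_{\pi_j}\big(I(\pi_j)\in\hat C_c\big)\le P_\pi\big(I(\pi)\in\hat C_c\big).$$

Let $F\to\infty$. $\blacksquare$

### A.4 Section 6

**Proof of Proposition 5.** Put $\eta=\sqrt{c/r}$. All $O(\cdot)$ terms refer to $L\to\infty$, with $c$ and the atoms fixed.

*Step 1: the prior.* Let $l_1,\dots,l_r$ be the Lagrange polynomials of the atoms. They sum to one, so $\sum_il_i^2>0$. The function $g$ of Lemma 2 does not depend on the weights. By the Weierstrass theorem, there is a polynomial $p$, positive on $[0,1]$, with

$$p\sum_il_i^2\le g\le(1+\eta)\,p\sum_il_i^2.$$

Put $f_i=\Omega^2l_i^2p$ and $f=\sum_if_i$. Then

$$f_i\ge0,\qquad f\le\Omega^2g\le(1+\eta)f.\tag{16}$$

The polynomial $f_i$ has a double zero at $\theta_i$, and zeros of order four at the other atoms. Choose $w_i\propto(v_if_i''(\theta_i))^{-2}$. Then

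$$\sigma=\tfrac12\sqrt{w_i}\,v_if_i''(\theta_i)\tbinom L2^{-1/2}$$

does not depend on $i$. Assume from now on that $L\ge\deg f$.

*Step 2: one direction for each atom.* For $\phi\in\mathcal P_L$, let $\|\phi\|_*=\sup\{u(\phi):\|u\|_L\le1\}$. Write $\phi=\sum_k\phi_kb_{Lk}$, and also $\phi=\sum_jc_{ij}t_i^j$ for each $i$. Taking dual norms on both sides of (8) gives

$$\|\phi\|_*^2=\sum_iw_i\sum_k\phi_k^2\,b_{Lk}(\theta_i)=\sum_iw_i\sum_jc_{ij}^2\Big/\binom Lj.$$

Since $f_i$ and $f$ have fixed degree,

$$\|f_i\|_*=\sigma\big(1+O(1/L)\big),\qquad \|f\|_*=\sigma\sqrt r\,\big(1+O(1/L)\big).\tag{17}$$

Let $D_i=\lim_{q\to\theta_i}2R_q/(q-\theta_i)^2$, so that $D_i(\phi)=(\phi-H\phi)''(\theta_i)$. This functional lies in $T$ and vanishes on $\mathcal P_{2r-1}$. It satisfies $D_i(f_i)=f_i''(\theta_i)$, and $D_i(f_j)=0$ for $j\ne i$. It equals $\delta''_{\theta_i}$ plus a fixed combination of the $\delta_{\theta_j}$ and $\delta'_{\theta_j}$. Grouping these terms by atom in (9), and using (8),

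$$\|D_i\|_L^2\le\frac4{w_iv_i^2}\binom L2+O(L)=\frac{f_i''(\theta_i)^2}{\sigma^2}\big(1+O(1/L)\big).\tag{18}$$

*Step 3: the design.* Put $p_0(q)=h'(\mu)q-(Hh)(q)$, an element of $\mathcal P_{2r-1}$. For each $L$, take the two-tier design of Section 5.1 with $\lambda$ so small that

$$\omega_L\ge1-\frac1L,\qquad \|D_i\|_\omega\le\Big(1+\frac1L\Big)\|D_i\|_L,\qquad |u(p_0)|\le\frac\sigma L\|u\|_\omega\quad(u\in E).$$

The last condition can be met by (11). All norms below are those of $\omega$.

Put $e_i=D_i/\|D_i\|$, and define $y_i\in E$ by $u(f_i)=\sigma\langle u,y_i\rangle$ for all $u$. By (17) and (18),

$$\|y_i\|\le1+O(1/L),\qquad \langle e_i,y_i\rangle\ge1-O(1/L).$$

Hence $\|y_i-e_i\|=O(L^{-1/2})$. Since $\langle e_j,y_i\rangle=0$ for $j\ne i$, the Gram matrix of the $e_i$ tends to the identity.

*Step 4: the bias.* Every element of $T$ is non-negative on $f_i$, because $f_i\ge0$ and $\pi(f_i)=0$. Combining this with (2),

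$$\frac{\hat u(f_i)}\sigma\ge\langle Z,e_i\rangle_+-O(L^{-1/2})\|\hat u\|.$$

By Proposition 3, which is uniform over designs, the last term is $O_p(L^{-1/4})$.

The sum $\sum_{i\le r}(\xi_i)_+$ has mean greater than $0.398r$ and is a $\sqrt r$-Lipschitz function of $\xi$. By Gaussian concentration, it exceeds $r/4$ with probability at least $1-e^{-r/92}$. Put $B_F=\hat u_F(f)/\sigma$. Then

$$\liminf_{L\to\infty}\ \liminf_{F\to\infty}P(B_F>r/4)\ge1-e^{-r/92}.\tag{19}$$

*Step 5: the interval.* For $\tilde\pi\in\hat{\mathcal L}_c$, put $u=\sqrt F(\tilde\pi-\pi)$. By (4) and (16), uniformly over the region,

$$u(f)-o_p(1)\le\sqrt F\{I(\tilde\pi)-I(\pi)\}-u(p_0)\le(1+\eta)u(f)+o_p(1).$$

Put $\beta=\sqrt{2cr}$, which is at most $r/10$. Lemma 1, (17) and Step 3 give

$$\Big|\frac{u(f)}\sigma-B_F\Big|\le\beta\big(1+O(1/L)\big)+o_p(1),\qquad \frac{|u(p_0)|}\sigma\le\frac{\|\hat u_F\|+\sqrt{2c}}L+o_p(1).$$

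So, with probability tending to one as $F\to\infty$ and then $L\to\infty$,

$$\frac{\sqrt F}\sigma\big(\hat C_c-I(\pi)\big)\subset\big[\,B_F-1.1\beta,\ \ (1+\eta)(B_F+\beta)+0.1\beta\,\big].$$

Suppose also that $B_F>r/4$, so that $\beta<0.4B_F$. The left end of the displayed interval exceeds $0.56B_F$, which exceeds $0.14r$. Its length is at most $1.4\eta B_F+2.2\beta$. Therefore $\min\hat C_c>I(\pi)$, and

$$\frac{|\hat C_c|}{\min\hat C_c-I(\pi)}\le2.5\eta+\frac{2.2\sqrt{2cr}}{0.14r}<25\sqrt{c/r}.$$

By (19), for every large $L$ this event has lower limiting probability at least $1-e^{-r/100}$. $\blacksquare$
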